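# A Sharp Bound on Topological Dimension from Multiscale Singular Values

Claude

*Autonomous unpublished manuscript*

## Abstract

Local singular values are widely used to estimate the dimension of data, with guarantees that presuppose a low-dimensional model. We prove a converse for an arbitrary probability measure on $\mathbb R^D$. Take the singular values $\sigma_i$ of a ball of radius $r$ about its center, and call $\sigma_i$ *full* if $2\sigma_i^2\ge(1-\varepsilon)(r^2-\sum_j\sigma_j^2)$. Suppose that at most $k$ are full at every center where the kernel-smoothed mass is nearly stationary and at least $t/2$. Then the region where this mass is at least $t$ maps continuously into a $k$-dimensional polyhedron, and no point moves by more than $Cr\varepsilon^{-1}\log^3(4/t)$, with $C$ universal. No spectral gap or flatness is assumed, and the threshold is sharp.

For a compactly supported measure with a polynomial lower bound on the mass of balls, the count is therefore at least the topological dimension of the support at every small scale. Conversely, every finite-dimensional compact metric space has an embedding and a measure for which equality holds along a sequence of scales.

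## 1. Introduction

The intrinsic dimension of a data set should tell us how many continuous coordinates are needed to describe it. Local principal components have been used to estimate it since (Fukunaga and Olsen 1971), and (Broomhead, Jones, and King 1987) proposed them as a way to measure topological dimension. (Little, Jung, and Maggioni 2009) made the method multiscale and argued that it is preferable to estimators based on volume growth. Finite-sample guarantees appear in (Little, Maggioni, and Rosasco 2017).

These guarantees start from a model, typically a manifold plus noise, and deduce the behavior of the singular values. A practitioner has the singular values and does not know whether the model holds. Indeed, (Little, Jung, and Maggioni 2009) found that handwritten digits do not fit the model, and that their estimated dimension changes with scale. What does a count of large singular values certify about such data?

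Two classical lines of work lead from local measurements to dimension. The first assumes flatness. A set that is very close to $k$-planes in all balls, in a two-sided or coherent sense, lies on or near a $k$-manifold (David and Toro 2012), (Edelen, Naber, and Valtorta 2019), (Fefferman et al. 2020). These results are perturbative and exclude branching.

The second uses volume. Topological dimension is at most the lower box dimension and the Hausdorff dimension, with equality for a suitable metric (Pontrjagin and Schnirelmann 1932), (Szpilrajn 1937). At a single scale, a space whose $r$-balls have very small $(k+1)$-dimensional volume or content maps to a $k$-complex with fibers of diameter $O(r)$ (Guth 2017), (Papasoglu 2020), (Liokumovich et al. 2022).

Local covariances of general measures have also been used to bound quantization error (Dasgupta and Freund 2009) and to describe shape (Díaz Martínez, Mémoli, and Mio 2020). We know of no earlier result that bounds topological dimension by local singular values without requiring the discarded ones to be very small.

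We prove spectral counterparts of the volume theorems. The count we use is a maximum over all well-populated, nearly stationary balls, whose centers need not be data points.

- **One scale (Theorem 3).** For any measure, a count of $k$ at scale $r$ yields a continuous $k$-dimensional representation of the well-populated region. Its error is $r/\varepsilon$ times a polylogarithm of the inverse mass level, with a constant independent of $k$ and $D$.
- **Small scales (Corollary 4, Proposition 5, Theorem 6).** Under a mild lower bound on mass, the count is eventually at least the topological dimension. The threshold cannot be raised. Minimizing over embeddings and measures, along suitable sequences of scales, gives exactly the topological dimension.
- **Gaussian windows (Theorem 7).** If all well-populated windows are examined, the dimension bound holds for every compactly supported measure.

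The proof writes the second moments of a ball as the Hessian of a kernel density. Identities of this kind underlie mean shift and density ridges (Fukunaga and Hostetler 1975), (Ozertem and Erdogmus 2011). It is classical that a bound on Morse indices bounds homotopy dimension (Andreotti and Frankel 1959). That does not suffice here, since a cube of any dimension is contractible. The main work is to make the deformation move every point only a short distance.

## 2. Counting Multiscale Singular Values

Let $\mu$ be a Borel probability measure on $\mathbb R^D$, for instance the empirical measure of a point cloud. Let $B=B_y(r)$ be the closed ball of center $y$ and radius $r$. Its singular values $\sigma_1\ge\dots\ge\sigma_D$ are the square roots of the eigenvalues of
$$\frac1{\mu(B)}\int_B(x-y)(x-y)^T\,d\mu(x).$$
This matrix differs from the local covariance by a matrix of rank at most one. Put $q(x)=(1-|x-y|^2/r^2)_+$ and define two smoothed masses,
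$$W(y)=\int q\,d\mu,\qquad V(y)=\int q^2\,d\mu .$$
Then $V\le W\le\mu(B)$. The function $V$ is $C^1$, vanishes at infinity, and has $\nabla V=4r^{-2}\int(x-y)q\,d\mu$. Where $V>0$ we normalize the singular values by
$$\theta_i=\frac{2\sigma_i^2}{r^2-\sum_j\sigma_j^2}.$$
These are the eigenvalues of $\Theta=\frac{2}{r^2W}\int_B(x-y)(x-y)^Td\mu$. Differentiation under the integral gives two identities:
$$\sum_i\theta_i=r\,\partial_r^+\log W,\qquad \nabla^2V=\frac{4W}{r^2}(\Theta-I).\tag{1}$$
We use the second only when $\mu$ has a smooth density. The first says that the $\theta_i$ divide the local volume growth exponent among the principal directions. We count the directions that receive nearly a full unit.

**Definition.** Let $0<\varepsilon\le\frac12$ and $0<t\le1$. A center $y\in\mathbb R^D$ is *admissible* if
$$V(y)\ge t/2\qquad\text{and}\qquad r|\nabla V(y)|\le\varepsilon V(y).$$
The *count* $\hat k_\mu(r,\varepsilon,t)$ is the maximum of $\#\{i:\theta_i\ge1-\varepsilon\}$ over admissible centers, or $0$ if there are none.

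### 2.1 Example: planes, noise and crossings

Neither $\Theta$ nor $|\nabla V|/V$ depends on the total mass. So let $\mu$ be Lebesgue measure on a $k$-plane, with tangent projection $\Pi$. Take $r=1$, and let $y$ be at distance $h<1$ from the plane along a unit normal $n$. The ball meets the plane in a disc of squared radius $1-h^2$. Hence $V=c(1-h^2)^{(k+4)/2}$ and
$$\Theta=\Pi+\frac{(k+2)h^2}{1-h^2}\,nn^T.\tag{2}$$
The tangential values equal $1$ in every dimension. Near-stationarity means $(k+4)h\le\varepsilon(1-h^2)$, and then the normal value is at most $\varepsilon^2(k+2)/(k+4)^2\le\varepsilon^2/8$.

Now center the ball on the plane, and add noise that is uniform on the sphere of radius $h$ in the $d=D-k$ normal directions. Averaging (2) gives $d$ noise values equal to $(k+2)h^2/(d(1-h^2))$. Suppose these equal $0.9$. Then the volume growth exponent is $k+0.9d$, yet for $\varepsilon<0.1$ this ball has only $k$ full singular values.

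Finally, center the ball where several $k$-planes cross. Then $\Theta$ is an average of projections of rank $k$, so $\theta_{k+1}\le k/(k+1)$. The spectrum need have no gap, but for $\varepsilon<1/(k+1)$ at most $k$ values are full.

## 3. Analysis

We need a notion of dimension at a given accuracy.

**Definition.** The *Alexandrov width* $a_k(E)$ of a compact set $E\subset\mathbb R^D$ is the infimum of $\max_{x\in E}|g(x)-x|$ over continuous maps $g:E\to\mathbb R^D$ whose image lies in a finite union of simplices of dimension at most $k$.

We write $\dim$ for topological (covering) dimension. By Alexandrov's theorem on $\varepsilon$-translations, $\dim E\le k$ if and only if $a_k(E)=0$ (Engelking 1978, §1.10). In the statements below $C$ is a universal constant, and $\lambda_i(\cdot)$ is the $i$-th largest eigenvalue. Proofs not given here are in the Appendix.

The first tool says that the count cannot jump up under small perturbations.

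**Lemma 1.** *Fix $r,\varepsilon,t$. If $\mu_n\to\mu$ weakly, then $V_n\to V$ uniformly, and $\hat k_{\mu_n}(r,\varepsilon,t)\le\hat k_\mu(r,\varepsilon,t)$ for all large $n$.*

The second is Morse theory with control on distances.

**Proposition 2.** *Let $\Omega\subset\mathbb R^D$ be bounded and open, let $0\le k<D$ and $w>0$. Let $u:\Omega\to(-\infty,1]$ be smooth, with $\{u\ge c\}$ compact for every $c$. Suppose that*
$$|\nabla u(y)|\le w^{-1}\quad\Longrightarrow\quad\lambda_{k+1}(\nabla^2u(y))<-w^{-2}.$$
*Let $N\ge2$ bound the size of every $w$-separated subset of $\Omega$. Then*
$$a_k(\{u\ge0\})\le Cw\min(\log^2N,\,27^D).$$

### 3.1 Case A: One scale, arbitrary measure

**Theorem 3.** *Let $\mu$ be any Borel probability measure on $\mathbb R^D$. Let $r>0$, $0<\varepsilon\le\frac12$ and $0<t\le\max V$. Put $\Lambda=\log(4\max V/t)$ and $L=\log(4/t)$. If $\hat k_\mu(r,\varepsilon,t)\le k$, then*
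$$a_k(\{V\ge t\})\le C\,\frac{r\Lambda}{\varepsilon}\,\min(L^2,27^D)\le C\,\frac{rL^3}{\varepsilon}.$$

We make three comments.

(1) The hypothesis concerns eigenvalues only. The principal subspaces of nearby balls need not agree, the number of full values may vary from place to place, and the other values may carry almost all the variance.

(2) A generic linear map to $\mathbb R^{2k+1}$ is injective on a finite union of $k$-simplices. So $2k+1$ continuous real features suffice to reconstruct every point of $\{V\ge t\}$ to the stated accuracy. This gives a meaning to a dimension estimate that depends on scale.

(3) If $D$ and $\max V/t$ are bounded, the error is $O(r/\varepsilon)$, however large the data set is.

### 3.2 Case B: Small scales

Let $\mu$ have compact support $S$. At scale $r$ put $t_r=\min_SV>0$ and $L_r=\log(4/t_r)$, so that $S\subset\{V\ge t_r\}$.

**Corollary 4.** *Suppose that $rL_r^3\to0$ as $r\to0$. This holds, for example, if $\mu(B_z(r))\ge cr^d$ for some $c,d>0$ and all $z\in S$, $r\le1$. Then for each $\varepsilon\in(0,\frac12]$ and all sufficiently small $r$,*
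$$\hat k_\mu(r,\varepsilon,t_r)\ge\dim S .$$

*Proof.* Let $k=\dim S\ge1$. Then $a_{k-1}(S)>0$, and Theorem 3 excludes a count below $k$ once $CrL_r^3/\varepsilon<a_{k-1}(S)$. For the example, use $V(z)\ge\frac9{16}\mu(B_z(r/2))$. ∎

Thus, however irregular $S$ is, at each small scale some ball has $\dim S$ normalized singular values nearly as large as those of a flat disc. Both the threshold and the presence of a logarithm are forced.

**Proposition 5.**

*(a) Let $\mu$ have a continuous positive density on a compact $C^1$ submanifold without boundary, of dimension $k\ge1$. Fix $\varepsilon$ and let $t\in[t_r/2,t_r]$. As $r\to0$, uniformly over admissible centers, $\theta_1,\dots,\theta_k\to1$ and $\theta_{k+1}\le\varepsilon^2/8+o(1)$. So the count equals $k$ for small $r$. Theorem 3 and Corollary 4 become false if the threshold $1-\varepsilon$ is replaced by any constant larger than $1$.*

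*(b) There is a measure on $\mathbb R$ with $\hat k_\mu(1,\frac12,t)=0$ for all $t$, and $a_0(\{V\ge t\})\ge c\log(1/t)$ for some $c>0$ and all small $t$.*

We next show that singular values characterize topological dimension, as volumes do in Szpilrajn's theorem.

**Definition.** $\dim_{\rm SVD}\mu$ is the least $k$ for which there are $\varepsilon\in(0,\frac12]$ and scales $r_n\to0$ with $r_nL_{r_n}^3\to0$ and $\hat k_\mu(r_n,\varepsilon,t_{r_n})\le k$. It is $\infty$ if there is no such $k$.

**Theorem 6.**

*(a) Every compactly supported $\mu$ satisfies $\dim\operatorname{supp}\mu\le\dim_{\rm SVD}\mu$.*

*(b) For each $k\ge0$ there is $D(k)$ with the following property. Let $K$ be a compact metric space of dimension $k$, and let $D\ge D(k)$. Consider pairs $(f,\nu)$ of a continuous map $f:K\to\mathbb R^D$ and a probability measure on $K$, with the uniform and weak topologies. For a residual set of pairs, $f$ is an embedding, $\nu$ has full support, and $\dim_{\rm SVD}f_*\nu=k$.*

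*Consequently, for every nonempty finite-dimensional compact metric space $K$,*
$$\dim K=\min\{\dim_{\rm SVD}\mu:\ \operatorname{supp}\mu\text{ is homeomorphic to }K\},$$
*where $\mu$ ranges over probability measures on Euclidean spaces.*

### 3.3 Case C: Gaussian windows

Let $p(y)=\int e^{-|x-y|^2/2r^2}d\mu(x)$, and let $\operatorname{cov}(y,r)$ be the covariance of the probability measure $p(y)^{-1}e^{-|x-y|^2/2r^2}d\mu(x)$. The matrix $r^{-2}\operatorname{cov}(y,r)$ is the Jacobian of the optimal denoiser at noise level $r$. Such denoisers are the basis of dimension estimation with diffusion models (Stanczuk et al. 2024).

**Theorem 7.** *Let $\mu$ be any probability measure on $\mathbb R^D$, let $k<D$, $0<\varepsilon\le\frac12$, $0<t\le\max p$ and $L=\log(4/t)$. If $\lambda_{k+1}(\operatorname{cov}(y,r))<(1-\varepsilon)r^2$ whenever $p(y)\ge t/2$, then*
$$a_k(\{p\ge t\})\le Cr\sqrt{L/\varepsilon}\,\min(L^2,27^D).$$
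*In particular, let $\mu$ have compact support $S$. For all sufficiently small $r$ there is a point $y$ with $p(y)\ge\frac12\min_Sp$ at which $\operatorname{cov}(y,r)$ has at least $\dim S$ eigenvalues of size at least $(1-\varepsilon)r^2$.*

## 4. The estimator

For a cloud $X$ of $n$ points, the results suggest the following procedure, applied to the empirical measure at each scale $r$.

(1) **Choose** a tolerance $\varepsilon$ and a mass level $t$.

(2) **Locate** the admissible centers.

(3) **Report** the largest number $\hat k$ of full singular values at these centers.

**Corollary 8.** *Let $S$ be a compact set, every point of which is within $r/2$ of $X$. Let $\frac1{2n}\le t\le\min_SV$; the choice $t=\frac1{2n}$ is always allowed. Then*
$$a_{\hat k}(S)\le Cr\varepsilon^{-1}\log^3(8n).$$

*Proof.* On $S$ we have $V\ge 9/(16n)$. Apply Theorem 3. ∎

In particular $\hat k\ge k$ whenever the right side is less than $a_{k-1}(S)$. This guarantee is deterministic. It allows arbitrary outliers, and it does not require the empirical covariances to be accurate.

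In the other direction, let the points be independent samples from $\mu$, with $r,\varepsilon,t$ fixed. By Lemma 1, almost surely $\hat k\le\hat k_\mu$ for large $n$. For the manifolds of Proposition 5(a), with $r$ small and $t=t_r/2$, this and Theorem 3 show that $\hat k$ is eventually exact.

### 4.1 Computational considerations

Step (2) is a global search, and we do not claim an efficient algorithm for it. If the sharp threshold is given up, the search can be replaced by ordinary local SVD at the data points.

**Proposition 9.** *Let $0<t\le\max V$ and $\kappa=2t^{-1}\sup_{z\in\operatorname{supp}\mu}\mu(B_z(2r))$. Suppose that for every $z\in\operatorname{supp}\mu$, the covariance of $\mu$ conditioned on $B_z(2r)$ has $\lambda_{k+1}\le(r/(10\kappa))^2$. Then $\hat k_\mu(r,\varepsilon,t)\le k$ for $\varepsilon=1/(2\sqrt\kappa)$.*

## 5. Conclusion and future directions

Multiscale singular values certify low dimension even when no manifold is present. The threshold is the value taken by a flat disc, and it can be computed from the spectrum and the radius alone.

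The results have three limitations. For a given measure and scale the count is only an upper bound, and a single bad ball can raise it. The map to a polyhedron comes with no bound on its Lipschitz constant. The best power of $L$ in a bound independent of $D$ is only located between $1$ and $3$.

It would be useful to find a version of Theorem 3 that assumes the spectral condition at most centers and produces a Lipschitz representation of most of the data.

## 6. Appendix

**Proof of Lemma 1.** The kernels $q$, $q^2$ and $(x-y)q$ are bounded Lipschitz functions of $x-y$. So $W_n$, $V_n$ and $\nabla V_n$ converge uniformly.

Suppose that along a subsequence $y_n$ is admissible for $\mu_n$ and has $\theta_j\ge1-\varepsilon$. Since $V$ vanishes at infinity, we may assume $y_n\to y$, and $y$ is admissible for $\mu$. For $\alpha>0$ choose a continuous $\zeta$ with $1_{B_y(r+\alpha)}\le\zeta\le1_{B_y(r+2\alpha)}$. For large $n$,
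$$\int_{B_{y_n}(r)}(x-y_n)(x-y_n)^Td\mu_n\preceq\int\zeta\,(x-y_n)(x-y_n)^Td\mu_n .$$
Let $n\to\infty$ and then $\alpha\to0$. The right side tends to $\int_{B_y(r)}(x-y)(x-y)^Td\mu$, because the ball is closed. Since $W_n(y_n)\to W(y)>0$, we get $\theta_j\ge1-\varepsilon$ at $y$ for $\mu$. ∎

For $k<D$ and $\ell>0$, let $\Gamma_\ell$ be the set of points with at most $k$ coordinates outside $\ell\mathbb Z$. This is the $k$-skeleton of a cubical grid. Let $\Gamma_\ell^*$ be the set of points with at least $k+1$ coordinates in $\ell(\mathbb Z+\frac12)$. It is a locally finite union of planes of dimension $D-k-1$. The next fact is standard.

**Lemma 10.** *A compact set $Y$ disjoint from $\Gamma_\ell^*$ maps continuously into $\Gamma_\ell$ with displacement at most $\ell\sqrt D$.*

*Proof.* By compactness there is $\gamma\in(0,\ell/2)$ such that each point of $Y$ has at most $k$ coordinates at distance less than $\gamma$ from $\ell(\mathbb Z+\frac12)$. Outside these intervals, round real numbers to the nearest multiple of $\ell$. Inside them, interpolate linearly. Apply this function to each coordinate. ∎

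**Proof of Proposition 2.** Rescale so that $w=1$. We will push $\Gamma_\ell^*$ off $\{u\ge0\}$ by a diffeomorphism with small displacement.

*Step 1: coloring a net.* Let $Z$ be a maximal $1$-separated subset of $\Omega$. We split it into classes $Z_1,\dots,Z_m$, each a union of clusters of diameter at most $\Delta$ at mutual distances greater than $13$. This can be done with either
$$m\le27^D,\ \Delta=0\qquad\text{or}\qquad m\le1+\log_2N,\ \Delta=26\log_2N.\tag{3}$$
The first choice follows from greedy coloring, since a ball of radius $13$ contains at most $27^D$ points of $Z$.

The second is the ball-growing decomposition, as in (Linial and Saks 1993). Start each round with $Y$ equal to the set of uncolored points. Pick $c\in Y$ and the least integer $i\ge0$ with
$$|Y\cap B_c(13i+13)|\le2\,|Y\cap B_c(13i)|.$$
Then $i\le\log_2N$. Make $Y\cap B_c(13i)$ a cluster, delete $B_c(13i+13)$ from $Y$, and repeat until $Y$ is empty. Each round colors at least half of the uncolored points, which proves (3).

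*Step 2: digging wells.* Put $\psi_0=0$ and
$$\psi_j(y)=\min\Big\{0,\ \min_{c\in Z_1\cup\dots\cup Z_j}\big(\sqrt{1+|y-c|^2}-5\big)\Big\}.$$
Let $\varphi_j$ be the convolution of $\psi_j$ with a fixed smooth probability density supported in the unit ball. Each function in the minimum is $1$-Lipschitz and becomes concave after subtracting $|y|^2/2$. Minima and convolution preserve both properties, so $|\nabla\varphi_j|\le1$ and $\nabla^2\varphi_j\preceq I$.

We also have $-4\le\varphi_j\le\varphi_{j-1}\le0$, and $\varphi_j=\varphi_{j-1}$ outside the closed $6$-neighborhood of $Z_j$. On $\Omega$ we have $\varphi_m\le\sqrt5-5<-2$.

By Sard's theorem choose $\tau\in(-1,0)$ that is a regular value of every $u+\varphi_j$. Put $F_j=u+\varphi_j-\tau$ and $U_j=\{F_j\ge0\}$. These sets are compact, and
$$\{u\ge0\}\subset U_0,\qquad U_0\supset U_1\supset\dots\supset U_m=\emptyset .$$
Let $s\in[0,1]$. At a critical point of $(1-s)F_{j-1}+sF_j$ we have $|\nabla u|\le1$. So the hypothesis gives, at that point,
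$$\lambda_{k+1}\big(\nabla^2[(1-s)F_{j-1}+sF_j]\big)<0.\tag{4}$$

*Step 3: one color at a time.* Call a compact set *thin* if it lies in a finite union of smooth submanifolds of dimension $D-k-1$. Diffeomorphisms preserve thinness.

*Claim. If $P$ is thin and disjoint from $U_j$, there is a diffeomorphism $\Psi$ of $\mathbb R^D$, with displacement at most $\Delta+14$, such that $\Psi(P)$ is disjoint from $U_{j-1}$.*

Call the closed $6$-neighborhoods of the clusters of $Z_j$ *cells*. They have diameter at most $\Delta+12$ and mutual distances greater than $1$. The function $\chi=F_{j-1}-F_j$ takes values in $[0,4]$ and vanishes outside the cells.

Since $0$ is a regular value of $F_{j-1}$ and $\{|F_{j-1}|\le2\}$ is compact, there is $\alpha\in(0,1)$ such that
$$|F_{j-1}|\le2\alpha\quad\Longrightarrow\quad|\nabla F_{j-1}|\ge4\alpha.\tag{5}$$
On $\Omega$ define
$$G=\frac{F_{j-1}}{\chi+\alpha}.$$
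Its superlevel sets are compact, $\{G\ge0\}=U_{j-1}$, and $G<1$ on $\Omega\setminus U_j$. For a constant $s$ we have
$$(\chi+\alpha)(G-s)=(1-s)F_{j-1}+sF_j-s\alpha .$$
At a critical point of $G$ with value $s\in[0,1]$, the left side has zero gradient and has Hessian $(\chi+\alpha)\nabla^2G$. Hence (4) gives $\lambda_{k+1}(\nabla^2G)<0$ there. By compactness there is $b\in(0,\frac14)$ such that this inequality holds wherever $-2b\le G\le1+2b$ and $|\nabla G|\le b$.

By Sard's theorem choose $e\in\mathbb R^D$ so that $H=G+\langle e,\cdot\rangle$ has only nondegenerate critical points, $|e|\le b$, and $|H-G|<b/2$ on $\Omega$. The compact set $\{-b\le H\le1+b\}$ contains finitely many critical points of $H$. At each of them the Hessian has at most $k$ positive eigenvalues.

Let $\beta$ be a smooth function on $\mathbb R$, positive on $(-b,1+b)$ and zero elsewhere. The field $-\beta(H)\nabla H$ has compact support in $\Omega$. Extend it by zero, and let $\Phi_T$ be its flow. The compact set $E=\{H\ge-b/2\}$ contains $U_{j-1}$, and a trajectory outside $E$ never enters it.

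A point of $E\setminus U_j$ has $H<1+b/2$. If its trajectory stays in $E$ forever, then $\beta(H)$ is bounded below along it, so it converges to one of the critical points with value in $[-b/2,1+b/2]$. By the stable manifold theorem, the points that converge to a given one of these form an immersed submanifold. Its dimension is the number of positive eigenvalues of the Hessian, which is at most $k$. Let $\Sigma$ be the union of these submanifolds.

The difference set $\Sigma-P$ lies in smooth images of manifolds of dimension at most $D-1$, so it has measure zero. Hence there is $v$ with $|v|\le1$ such that $P+v$ misses both $\Sigma$ and $U_j$. The open sets $\{y:\Phi_T(y)\notin E\}$ increase with $T$ and cover the compact set $P+v$. So for some $T$, the map $\Psi(y)=\Phi_T(y+v)$ carries $P$ off $U_{j-1}$.

It remains to bound the displacement. A nonconstant trajectory lies in $\{-b<H<1+b\}$, where $|G|\le2$. Outside the cells $G=F_{j-1}/\alpha$, so there (5) gives $|\nabla G|\ge4$ and $|\nabla H|\ge3$. Along the trajectory, $H$ decreases by $|\nabla H|$ per unit length and by less than $2$ in total. So the total length outside the cells is less than $1$, and the trajectory meets at most one cell. Its endpoints are therefore within $\Delta+13$ of each other. Adding $|v|$ proves the claim.

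*Step 4: conclusion.* Let $\ell=D^{-1/2}$. Let $P$ be the intersection of $\Gamma_\ell^*$ with a closed ball containing the $m(\Delta+14)$-neighborhood of $\Omega$. It is thin and misses $U_m=\emptyset$. Apply the claim for $j=m,\dots,1$. The composition $\Psi$ has displacement at most $m(\Delta+14)$, as does its inverse, and $\Psi(P)\cap U_0=\emptyset$. So $\Psi^{-1}(U_0)$ misses $\Gamma_\ell^*$. By Lemma 10,
$$a_k(U_0)\le m(\Delta+14)+1,$$
and (3) finishes the proof. ∎

**Proof of Theorem 3.** Assume $r=1$ and $k<D$, and let $U=\{V\ge t\}$. Convolve $\mu$ with a narrow smooth bump, and mark the resulting quantities with a tilde. Then $\tilde V$ is smooth, $\max\tilde V\le\max V$, and (1) holds. By Lemma 1 we may assume that the count is still at most $k$ and that $\tilde V\ge3t/4$ on $U$.

On $\Omega=\{\tilde V>t/2\}$ put
$$u=\frac1\Lambda\log\frac{4\tilde V-2t}{t},\qquad w=\frac\Lambda\varepsilon>2 .$$
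Then $u\le1$, its superlevel sets are compact, and $U\subset\{u\ge0\}$.

If $|\nabla u(y)|\le1/w$, then $|\nabla\tilde V|\le\varepsilon(\tilde V-t/2)$ at $y$. So $y$ is admissible and $\tilde\theta_{k+1}<1-\varepsilon$. By (1),
$$\nabla^2u\preceq\frac{\nabla^2\tilde V}{\Lambda(\tilde V-t/2)}=\frac{4\tilde W}{\Lambda(\tilde V-t/2)}(\tilde\Theta-I).$$
Since $\tilde W\ge\tilde V$, we get $\lambda_{k+1}(\nabla^2u)<-4\varepsilon/\Lambda<-w^{-2}$.

The unit balls around a $w$-separated subset of $\Omega$ are disjoint, and each has mass greater than $t/2$. So Proposition 2 applies with $N=2/t$. Finally $\Lambda\le L$, because $V\le1$. ∎

**Proof of Proposition 5.** (a) Let $r_n\to0$ and let $y_n$ be admissible. Push $\mu$ forward by $x\mapsto(x-y_n)/r_n$ and multiply it by $r_n^{-k}$. This preserves $\Theta$ and $r|\nabla V|/V$. A subsequence converges vaguely to a positive multiple of Lebesgue measure on a $k$-plane at distance $h\le1$ from the origin.

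Since $t_r\ge cr^k$, the limit has $V(0)>0$, so $h<1$. The unit sphere is then a null set for the limit, and $V$, $\nabla V$ and $\Theta$ all converge. The stated limits follow from (2). A maximum point of $V$ is admissible, so the count is exactly $k$. With a threshold larger than $1$ the count would be $0$ for small $r$, although $a_0(S)>0$ and $rL_r^3\to0$.

(b) Take $r=1$. For the point mass $\delta_0$ and $|y|<1$,
$$V=(1-y^2)^2,\qquad \frac{|V'|}V=\frac{4|y|}{1-y^2},\qquad\theta_1=\frac{2y^2}{1-y^2}.$$
So $\hat k_{\delta_0}(1,\frac12,1)=0$. Let $\mu$ have density $e^{-|x|/s}/(2s)$, with $s$ small and fixed. By Lemma 1 and its proof, $\hat k_\mu(1,\frac12,1)=0$, $V\ge\frac12$ on $[-\frac14,\frac14]$, and $|V'|/V>\frac12$ at $\pm\frac14$.

The function $V$ is even, and it is log-concave as a convolution of log-concave functions. So for any $t$, all admissible centers lie in $[-\frac14,\frac14]$ and are admissible for $t=1$. The count is therefore $0$. But $V(y)\ge c\,e^{-|y|/s}$, so $\{V\ge t\}$ contains an interval of length $2s\log(c/t)$. A continuous map to a finite set is constant on it. ∎

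**Proof of Theorem 6.** Part (a) follows from Theorem 3, which gives $a_k(S)=0$ when $k=\dim_{\rm SVD}\mu$ is finite.

For (b) we use a Baire category argument, as in the classical proof of Szpilrajn's theorem. Let $\mathcal G_n$ be the set of pairs $(f,\nu)$ for which there are $r>0$ and $t\in(0,1]$ such that, with $\mu=f_*\nu$,
$$r\log^3(4/t)<1/n,\qquad V>t\text{ on }f(K),\qquad\hat k_\mu(r,\tfrac12,t)\le k .$$
By Lemma 1, $\mathcal G_n$ is open. Embeddings are residual when $D\ge2k+1$ (Hurewicz and Wallman 1941, Ch. V). Measures of full support are residual too, since each nonempty open set is charged by an open dense set of measures.

Suppose that a pair has both properties and lies in every $\mathcal G_n$. At the corresponding scales $t_r>t$, and raising $t$ cannot raise the count. So $\dim_{\rm SVD}\mu\le k$, and (a) gives equality. It remains to prove that $\mathcal G_n$ is dense. Fix $(f,\nu)$ and $\delta\in(0,1)$.

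*Step 1: moving to a grid.* Choose a finite open cover of $K$, of multiplicity at most $k+1$, by sets on which $f$ oscillates by less than $\delta$. A partition of unity gives a map within $\delta$ of $f$ whose image lies in finitely many simplices of dimension at most $k$. Put $R=\delta/\sqrt D$. After a generic small translation this image misses $\Gamma_R^*$. Lemma 10 then gives $f_1:K\to\Gamma_R$ within $3\delta$ of $f$. Also choose a finitely supported $\nu_1$ close to $\nu$.

*Step 2: placing atoms.* Fix $\gamma\in(0,\frac14)$ and $\rho>0$, depending only on $k$, with
$$(1+4\gamma)\frac k{k+1}<\rho^2<(1-2\gamma)\frac{k+1}{k+2}.\tag{6}$$
For a large integer $M$, put
$$s=R/M,\qquad \ell=s\sqrt{k+1}/\gamma<R/4,\qquad r=\rho\ell,\qquad Z=\Gamma_R\cap s\mathbb Z^D .$$
Every point of $\Gamma_R$ is at distance less than $\gamma\ell$ from $Z$.

Call distinct $v,v'\in Z$ *neighbors* if $|v-v'|\le4\ell$. Neighbors agree in each coordinate in which both lie in $R\mathbb Z$, so they differ in at most $2k$ coordinates. Each $v$ therefore has at most $Q=(D(1+8\sqrt{k+1}/\gamma))^{2k}$ neighbors. Choose $D(k)\ge2k+1$ so that for all $D\ge D(k)$,
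$$2Qe^{-\gamma^2D/2}<1\qquad\text{and}\qquad8\sqrt{2k/D}\le\gamma .$$

By Hoeffding's inequality we can choose vectors $c_v\in\{\pm D^{-1/2}\}^D$, one at a time, with $|\langle c_v,c_{v'}\rangle|\le\gamma$ for all neighbors. Put $x_v=v+\ell c_v$. For neighbors, the sparsity of $v-v'$ gives $|\langle v-v',c_v-c_{v'}\rangle|\le\gamma\ell$. Hence
$$\big|\,|x_v-x_{v'}|^2-|v-v'|^2-2\ell^2\big|\le4\gamma\ell^2 .$$
Distinct non-neighbors have $|x_v-x_{v'}|>2\ell$. It follows that
$$|x_v-x_{v'}|^2\ge2(1-2\gamma)\ell^2\ \text{ if }v\ne v',\qquad |x_v-x_{v'}|^2\le2(1+4\gamma)\ell^2\ \text{ if }|v-v'|\le2\gamma\ell .\tag{7}$$
For nonnegative weights $p_v$ summing to $1$ and any $y$,
$$\sum_vp_v|x_v-y|^2\ge\tfrac12\sum_{v,v'}p_vp_{v'}|x_v-x_{v'}|^2,\tag{8}$$
with equality at the barycenter. Taking $k+2$ equal weights and using (6) and (7), we see that a closed ball of radius $r$ contains at most $k+1$ of the points $x_v$.

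*Step 3: the new pair.* The open sets $\{|f_1-v|<\gamma\ell\}$, $v\in Z$, cover $K$. Only $O(\ell^{-D})$ of them are nonempty, with a constant independent of $M$. Shrink them to an open cover of multiplicity at most $k+1$. Delete each atom of $\nu_1$ from all but one of the sets containing it, and pass to a minimal subcover $(O_v)$. Each $O_v$ contains a point $\xi_v$ that lies in no other member.

Take a partition of unity with $p_v=0$ outside $O_v$, and put
$$f_2=\sum_vp_vx_v,\qquad\nu_2=(1-\delta)\nu_1+\delta\cdot(\text{uniform measure on the }\xi_v).$$
Then $|f_2-f_1|\le2\ell$. The measure $\mu=(f_2)_*\nu_2$ is carried by the points $x_v$ of the subcover, and gives each of them mass at least a constant times $\ell^D$.

At each point of $K$ at most $k+1$ weights are nonzero, so $1-\sum p_v^2\le k/(k+1)$. By (7) and equality in (8), each point of $f_2(K)$ is within squared distance $(1+4\gamma)\ell^2k/(k+1)$ of an atom. By (6), $V>t:=c\ell^D$ on $f_2(K)$, with $c>0$ independent of $M$. So $r\log^3(4/t)\to0$ as $M\to\infty$.

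*Step 4: the count.* Rescale to $r=1$, and let $y$ be admissible for $\varepsilon=\frac12$. If its ball contains at most $k$ atoms, then $\theta_{k+1}=0$. Otherwise it contains exactly $k+1$ atoms $x_i$, with masses $m_i$. Then $\Theta=AA^T$, where $A$ has the $k+1$ columns $\sqrt{2m_i/W}\,(x_i-y)$. The vector $\eta_i=\sqrt{m_i}\,q(x_i)$ has $|\eta|^2=V$ and $A\eta=\sqrt{2/W}\,\nabla V/4$. Hence
$$\theta_{k+1}=\lambda_{\min}(A^TA)\le\frac{|\nabla V|^2}{8WV}\le\frac{\varepsilon^2}8<1-\varepsilon .$$
So $(f_2,\nu_2)\in\mathcal G_n$ for large $M$. Since $\delta$ was arbitrary and $\nu_1$ arbitrarily close to $\nu$, the set $\mathcal G_n$ is dense. ∎

**Proof of Theorem 7.** Take $r=1$. On $\Omega=\{p>t/2\}$ put $u=L^{-1}\log((4p-2t)/t)$, and let $w=3\sqrt{L/\varepsilon}$. Then $u\le1$, its superlevel sets are compact, and $u\ge0$ on $\{p\ge t\}$. From
$$\nabla^2p=p\,(\operatorname{cov}-I)+p^{-1}\nabla p\,\nabla p^T$$
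we obtain
$$\nabla^2u\preceq\frac{p}{L(p-t/2)}(\operatorname{cov}-I).$$
So $\lambda_{k+1}(\nabla^2u)<-\varepsilon/L<-w^{-2}$ throughout $\Omega$.

For $y\in\Omega$ we have $t/2<p(y)\le\mu(B_y(\sqrt{2L}))+t/4$. These balls are disjoint when their centers are $w$-separated. So Proposition 2 applies with $N=4/t$ and gives the first assertion.

For the second, let $r$ vary and take $t=\min_Sp$. For each $\rho>0$,
$$t\ge e^{-\rho^2/2r^2}\inf_{z\in S}\mu(B_z(\rho)),$$
and the infimum is positive by compactness. Hence $r^2L\to0$. If $k=\dim S\ge1$ and the assertion failed along a sequence $r\to0$, the first part would give $a_{k-1}(S)=0$, a contradiction. ∎

**Proof of Proposition 9.** Take $r=1$, and note that $\kappa\ge2$. Let $y$ be admissible, and pick $z\in\operatorname{supp}\mu\cap B_y(1)$. Let $M$ and $\bar z$ be the mass and the mean of $B_z(2)$, a ball which contains $B_y(1)$. Then $M/W\le M/V\le\kappa$.

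Put $\sigma=1/(10\kappa)$. For unit vectors $v$ in a subspace of codimension $k$, we have $\int_{B_z(2)}\langle x-\bar z,v\rangle^2d\mu\le M\sigma^2$. For such $v$, put $\alpha=\langle\bar z-y,v\rangle$. Then
$$|\alpha|W=\Big|\int\langle x-y,v\rangle q\,d\mu-\int\langle x-\bar z,v\rangle q\,d\mu\Big|\le\frac{\varepsilon V}4+\sigma\sqrt{MV}.$$
So $|\alpha|\le\varepsilon/4+\sigma\sqrt\kappa$. By Minkowski's inequality,
$$v^T\Theta v\le\frac{2M}W(\sigma+|\alpha|)^2\le2\kappa\Big(2\sigma\sqrt\kappa+\frac\varepsilon4\Big)^2=2\Big(\frac15+\frac18\Big)^2<\frac12 .$$
Hence $\theta_{k+1}<1-\varepsilon$. ∎
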